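# A Short Proof of the Stability Criteria for Misspecified Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give elementary proofs of the four stability theorems of Frick, Iijima, and Ishii (2020), under the original hypotheses. All four follow from one telescoping sum, which shows that the expected one-period decreases of a nonnegative function of beliefs are summable. No martingale convergence theorem is needed. For the second global stability criterion, whose original proof is the longest, we replace an induction over faces of the simplex by an argument about one extremal limit point of the belief path. This also yields a stronger result: beliefs converge to a point-mass even when the instability hypothesis is dropped and the identification hypothesis is weakened.

## 1 Introduction

### 1.1 Motivation and overview

When a Bayesian learner has the wrong model and her data depend on her beliefs, those beliefs need not settle down. Frick, Iijima, and Ishii (2020), henceforth FII, give conditions under which they do. Their first main result (Theorem 1) says that certainty of a state is locally stable if that state predicts signals better than its rivals at all nearby beliefs. Ties are allowed at certainty itself, so the theorem covers environments in which information dries up as confidence grows. Theorem 2 is a companion criterion for instability, and Theorems 3 and 4 give global stability.

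FII's proofs have three layers. First, Doob's convergence theorem shows that certain stopped posterior odds converge. Second, a separate lemma excludes unwanted limits. Third, for the global results, they derive uniform bounds on the probabilities of reaching and remaining in various neighborhoods, and combine the bounds in renewal arguments.

This paper removes all three layers. Rather than show that a function of beliefs converges, we show that its *expected decrease* tends to zero, which takes only a telescoping sum (Lemma 1). By continuity, this locates every limit point of the belief path, without our knowing beforehand that the path converges. The conclusion also holds on any path that eventually stays in the relevant region, however unlikely such paths are. This is why no uniform probability bounds are needed.

Section 2 sets up the model. Sections 3 and 4 state the results and compare the arguments with the originals. The appendix contains complete proofs, whose only tools from integration theory are monotone convergence and, for Theorem 2, Fatou's lemma.

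### 1.2 Related literature

*Misspecified learning.* Theorems 1–4 are due to FII. So is the idea of working with powers of posterior odds and sums of such powers, which we keep. The revised and published version of their paper (Frick, Iijima, and Ishii, 2023) also rests on martingale convergence. Our statements, theorem numbers, and detailed comparisons refer to the May 2020 version. Their lemma excluding unwanted limits follows Smith and Sørensen (2000), and their second global argument extends that of Bohren (2016). Fudenberg, Lanzani, and Strack (2021) use related supermartingales to study the stability of actions.

Esponda and Pouzo (2016) and Esponda, Pouzo, and Yamamoto (2021) instead apply laws of large numbers to log-likelihoods, and Esponda and Pouzo (2025) obtain an iterated elimination result for actions. Given the martingale strong law, that method would also prove Theorem 3 briefly. It does not directly give the other three theorems, in which the drift of the log-odds may vanish in the limit.

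*Stochastic stability.* Lemma 1 is not new. It is the basic estimate of stochastic Lyapunov theory (Kushner, 1967). Once the test function is chosen, our proof of Theorem 1 is an instance of that method; see Qin, Cao, and Anderson (2019, Section II) for a modern account. Dai, Chen, and Qian (2026) use Lyapunov functions to study the ergodicity of misspecified Thompson sampling.

For indicator functions, Lemma 1 is a case of Lévy's conditional Borel–Cantelli lemma. Our use of that case is related to Smith and Sørensen's observation that a limit belief must be stationary, and to accessibility arguments for Markov processes (Benaïm, 2018; Földes and Stacy, 2024). Our contribution is the reduction of all four theorems to Lemma 1, and especially the limit-point argument behind Proposition 1.

## 2 Model

### 2.1 Setup

The set of states $\Omega$ and the set of signals $Z$ are finite. We take $|\Omega|\ge2$, since the one-state case is trivial. Each belief $\mu\in\Delta(\Omega)$ determines a true signal distribution $P_\mu\in\Delta(Z)$ and perceived distributions $\hat P_\mu(\cdot|\omega)\in\Delta(Z)$, one for each state. We maintain FII's regularity conditions:

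**Assumption 1.**

1. If $P_\mu(z)>0$, then $\hat P_\mu(z|\omega)>0$ for every $\omega$.
2. For some finite $M\geq 1$, we have $\hat P_\mu(z|\omega')\le M\hat P_\mu(z|\omega)$ for all $\omega,\omega'$ whenever $P_\mu(z)>0$.
3. The maps $\mu\mapsto P_\mu$ and $\mu\mapsto\hat P_\mu(\cdot|\omega)$ are continuous.

For $z\in\operatorname{supp}P_\mu$, the Bayesian update of $\mu$ is

$$\mu^z(\omega):=\frac{\mu(\omega)\hat P_\mu(z|\omega)}{\sum_{\omega'}\mu(\omega')\hat P_\mu(z|\omega')}.$$

An ***initial belief*** $\mu_0$ is an element of $\Delta^\circ$, the set of full-support beliefs. Given the history up to period $t$, the signal $z_t$ has distribution $P_{\mu_t}$, and $\mu_{t+1}=\mu_t^{z_t}$. We write $\mathbb P_{\mu_0}$ and $\mathbb E_{\mu_0}$ for the resulting probability and expectation. Sums over $z$ run over $\operatorname{supp}P_\mu$.

By Assumption 1, every $\mu_t$ lies in $\Delta^\circ$, and one update multiplies the odds between any two states by a factor in $[1/M,M]$.

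### 2.2 Stability notions

Let $\delta_\omega$ be the point-mass on $\omega$. All other beliefs are called ***mixed***. Neighborhoods are relatively open in $\Delta(\Omega)$.

**Definition 1.**

1. $\delta_\omega$ is ***locally stable*** if for each $\gamma<1$ it has a neighborhood in which every initial belief satisfies $\mathbb P_{\mu_0}[\mu_t\to\delta_\omega]\ge\gamma$.
2. $\delta_\omega$ is ***unstable*** if it has a neighborhood that $(\mu_t)$ leaves almost surely from every initial belief in that neighborhood.
3. A belief or set of beliefs is ***globally stable*** if its distance from $\mu_t$ tends to zero almost surely from every initial belief.

### 2.3 Prediction accuracy orders

For $p>0$, define two measures of the advantage of $\omega$ over $\omega'$ at belief $\mu$:

$$k_\mu(\omega,\omega'):=\sum_zP_\mu(z)\log\frac{\hat P_\mu(z|\omega)}{\hat P_\mu(z|\omega')},\qquad d^p_\mu(\omega,\omega'):=1-\sum_zP_\mu(z)\left(\frac{\hat P_\mu(z|\omega')}{\hat P_\mu(z|\omega)}\right)^p.$$

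FII's strict ***KL-dominance***, $\omega\succ_\mu\omega'$, means that $k_\mu(\omega,\omega')>0$. Their strict ***$p$-dominance***, $\omega\succ^p_\mu\omega'$, means that $d^p_\mu(\omega,\omega')>0$.

Both measures are continuous in $\mu$. Indeed, the summand for $z$ is continuous wherever $P_\mu(z)>0$. Its absolute value is at most a constant times $P_\mu(z)$, so it extends continuously by zero to beliefs with $P_\mu(z)=0$.

## 3 Local stability and instability

### 3.1 Expected decrease

The ***expected decrease*** of a function $V$ of beliefs is

$$DV(\mu):=V(\mu)-\sum_zP_\mu(z)V(\mu^z).$$

The operator $D$ is linear. Bayes' rule connects it to $p$-dominance: on $\{\mu:\mu(\omega)>0\}$,

$$V(\mu)=\left(\frac{\mu(\omega')}{\mu(\omega)}\right)^p\quad\Longrightarrow\quad DV(\mu)=V(\mu)\,d^p_\mu(\omega,\omega').\tag{1}$$

Every result below is obtained by choosing $V$ and $G$ in the following lemma.

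**Lemma 1.** *Let $V:\Delta^\circ\to[0,\infty)$ and $G\subseteq\Delta(\Omega)$ satisfy $DV\ge0$ on $G\cap\Delta^\circ$. Let $\tau:=\inf\{t\ge0:\mu_t\notin G\}$. From every initial belief $\mu_0$:*

1. *$\mathbb E_{\mu_0}[V(\mu_{\min\{t,\tau\}})]\le V(\mu_0)$ for all $t$.*
2. *Almost surely, if $\mu_t\in G$ for all large $t$, then $DV(\mu_t)\to0$.*

The reason is that $V$ is nonnegative, so its total expected decrease cannot exceed its initial value.

### 3.2 The local criteria

**Theorem 1 (Local stability).** *Let $\omega\in\Omega$. Suppose that for some $p>0$ and some neighborhood $B$ of $\delta_\omega$, we have $\omega\succ^p_\mu\omega'$ whenever $\omega'\ne\omega$ and $\mu\in B\setminus\{\delta_\omega\}$. Then $\delta_\omega$ is locally stable.*

The proof takes $V$ to be the sum of the $p$th powers of the odds against $\omega$, and $G=\{V\le\varepsilon\}$. By the first part of Lemma 1, beliefs leave $G$ with probability at most $V(\mu_0)/\varepsilon$. By the second part, beliefs that stay in $G$ can accumulate only at zeros of $DV$, and the only such zero is $\delta_\omega$.

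This last observation replaces both Doob's theorem and FII's Lemma 11. That lemma excludes mixed limits using a finite subcover, a uniform bound on jump probabilities, and a point in the support of the limit distribution.

**Theorem 2 (Instability).** *Let $\omega\in\Omega$. Suppose that for some $\omega'\ne\omega$ and some neighborhood $B$ of $\delta_\omega$, we have $\omega'\succ_\mu\omega$ whenever $\mu\in B\setminus\{\delta_\omega\}$. Then $\delta_\omega$ is unstable.*

Here $V$ is the positive part of the log-odds of $\omega$ against $\omega'$. A path that stays near $\delta_\omega$ must again converge to it. But then $V$ diverges, which the first part of Lemma 1 rules out.

## 4 Global stability

For $\Omega'\subseteq\Omega$, let

$$S(\Omega'):=\{\omega\in\Omega':\text{no }\omega'\in\Omega'\text{ satisfies }\omega'\succ_\mu\omega\text{ for all }\mu\in\Delta(\Omega')\}.$$

Let $S^\infty(\Omega)$ be the intersection of the decreasing sequence $\Omega,S(\Omega),S(S(\Omega)),\ldots$

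**Theorem 3.** *$\Delta(S^\infty(\Omega))$ is a globally stable set. Hence, if only one state $\omega$ survives, $\delta_\omega$ is globally stable.*

Once beliefs approach $\Delta(\Omega')$, they eventually stay where the next round of dominance comparisons holds. The second part of Lemma 1 then applies directly. There is no need to bound the probability of leaving that region, or to account for returns to it.

**Theorem 4.** *Let $\Omega=\{\omega_1,\ldots,\omega_N\}$. The belief $\delta_{\omega_1}$ is globally stable if the following three conditions hold.*

*(i) For each $n<N$, there are $p>0$ and a neighborhood $B$ of $\delta_{\omega_n}$ such that $\omega_n\succ^p_\mu\omega_j$ whenever $j>n$ and $\mu\in B\setminus\{\delta_{\omega_n}\}$.*

*(ii) Each of $\delta_{\omega_2},\ldots,\delta_{\omega_N}$ is unstable.*

*(iii) For each $n<N$ and each mixed $\mu\in\Delta(\{\omega_n,\ldots,\omega_N\})$, some $z\in\operatorname{supp}P_\mu$ satisfies $\hat P_\mu(z|\omega_n)>\hat P_\mu(z|\omega_j)$ for all $j>n$.*

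We deduce Theorem 4 from a stronger statement, which shows that condition (ii) serves only to select the limit.

**Proposition 1.** *Suppose that condition (i) of Theorem 4 holds, together with:*

*(iii′) If $\mu$ is mixed and $\omega_n$ is the lowest-indexed state in its support, then $\mu^z(\omega_n)>\mu(\omega_n)$ for some $z\in\operatorname{supp}P_\mu$.*

*Then, from every initial belief, $\mu_t$ converges almost surely to a point-mass.*

The idea is to fix a path and consider the first state $\omega_n$ whose probability does not tend to zero. Take a limit point that gives $\omega_n$ as much weight as possible. If it were mixed, (iii′) would give the path infinitely many non-negligible chances to exceed that weight by a fixed amount. So this limit point is $\delta_{\omega_n}$. By (i), no other limit point is nearby. Since odds move by bounded factors, the path cannot keep leaving $\delta_{\omega_n}$ without creating one, so it converges.

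FII instead show by induction that successively larger faces of the simplex are unstable (their Lemma 12), and then pass from local to global stability (their Lemma 4). Each stage constructs signal sequences of uniformly bounded length and ends in a renewal argument. The proof here looks only one signal ahead and has no induction.

**Remark 1.** Condition (iii′) is strictly weaker than (iii). When $P_\mu$ has full support, it says only that $\hat P_\mu(\cdot|\omega_n)\ne\sum_j\mu(\omega_j)\hat P_\mu(\cdot|\omega_j)$. For example, let the perceived distributions in three states be $(0.4,0.4,0.2)$, $(0.5,0.2,0.3)$, and $(0.2,0.5,0.3)$ at every belief. Then (iii′) holds, although no signal favors $\omega_1$ over both rivals. ▲

## 5 Concluding remarks

The four criteria differ mainly in their test functions. Local stability and iterated elimination use powers of odds, and instability uses log-odds. The last criterion uses indicators together with truncated powers of odds. FII's treatment of ties at point-mass beliefs is fully preserved, because the proofs of Theorems 1, 2, and 4 never require the dominance margin to be bounded away from zero.

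# Appendix: Proofs

## A Preliminaries

There are finitely many signal histories of each length. Hence any real function of the history up to a fixed period is measurable and integrable.

After any finite history of positive probability, the continuation is again a belief process with a full-support initial belief. Taking a countable union over histories gives the following ***restart property***: if a set of paths is null from every initial belief, then almost surely none of the tails $(\mu_{s+t})_{t\ge0}$, $s\geq 0$, belongs to it.

**Proof of Lemma 1.** The event $\{s<\tau\}$ is determined by $z_0,\ldots,z_{s-1}$. Conditioning on these signals gives

$$\mathbb E_{\mu_0}\big[\mathbf 1_{\{s<\tau\}}\big(V(\mu_s)-V(\mu_{s+1})\big)\big]=\mathbb E_{\mu_0}\big[\mathbf 1_{\{s<\tau\}}DV(\mu_s)\big].$$

Summing over $s<t$ yields

$$\mathbb E_{\mu_0}\big[V(\mu_{\min\{t,\tau\}})\big]+\mathbb E_{\mu_0}\Big[\sum_{s<\min\{t,\tau\}}DV(\mu_s)\Big]=V(\mu_0).$$

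All terms on the left are nonnegative, which proves part 1. By monotone convergence, $\sum_{s<\tau}DV(\mu_s)$ has finite expectation, so it is finite almost surely. Thus the paths that never leave $G$ and violate $DV(\mu_t)\to0$ form a null set. The restart property gives part 2. □

## B Proofs for Section 3

### B.1 Proof of Theorem 1

Define

$$V(\mu):=\sum_{\omega'\ne\omega}\left(\frac{\mu(\omega')}{\mu(\omega)}\right)^p\ \text{ for }\mu(\omega)>0,\qquad G:=\Big\{\mu:\sum_{\omega'\ne\omega}\mu(\omega')^p\le\varepsilon\,\mu(\omega)^p\Big\}.$$

The set $G$ is compact and equals $\{\mu:\mu(\omega)>0,\ V(\mu)\le\varepsilon\}$. Its elements satisfy $\mu(\omega')\le\varepsilon^{1/p}$ for all $\omega'\ne\omega$, so we can fix $\varepsilon>0$ with $G\subseteq B$. By (1),

$$DV(\mu)=\sum_{\omega'\ne\omega}\left(\frac{\mu(\omega')}{\mu(\omega)}\right)^pd^p_\mu(\omega,\omega').$$

On $G$, this function is continuous, zero at $\delta_\omega$, and positive elsewhere.

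By part 2 of Lemma 1, almost surely on $\{\tau=\infty\}$ every limit point of $(\mu_t)$ is a zero of $DV$ in $G$, so $\mu_t\to\delta_\omega$. Since $V(\mu_\tau)>\varepsilon$ when $\tau<\infty$, part 1 gives $\varepsilon\,\mathbb P_{\mu_0}[\tau\le t]\le V(\mu_0)$ for all $t$. Therefore

$$\mathbb P_{\mu_0}[\mu_t\to\delta_\omega]\ge1-V(\mu_0)/\varepsilon,$$

and the right-hand side tends to $1$ as $\mu_0\to\delta_\omega$. □

### B.2 Proof of Theorem 2

Let $G\subseteq B$ be a closed ball around $\delta_\omega$ in $\Delta(\Omega)$, small enough that $\mu(\omega)\ge M\mu(\omega')$ on $G$. Define

$$V(\mu):=\max\Big\{0,\ \log\frac{\mu(\omega)}{\mu(\omega')}\Big\}.$$

For $\mu\in G\cap\Delta^\circ$, the logarithm is nonnegative at $\mu$ and at every $\mu^z$. Hence $DV(\mu)=k_\mu(\omega',\omega)$. The right-hand side is continuous on $G$ and positive on $G\setminus\{\delta_\omega\}$.

By part 2 of Lemma 1, almost surely on $\{\tau=\infty\}$ we have $\mu_t\to\delta_\omega$, and so $V(\mu_t)\to\infty$. But part 1 and Fatou's lemma show that $\liminf_tV(\mu_{\min\{t,\tau\}})$ is finite almost surely. Thus $\tau<\infty$ almost surely, and the interior of $G$ is the required neighborhood. □

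## C Proofs for Section 4

### C.1 Proof of Theorem 3

The set $\Delta(\Omega)$ is globally stable, and elimination stops after finitely many rounds. It therefore suffices to show that if $\Delta(\Omega')$ is globally stable and $\omega\in\Omega'\setminus S(\Omega')$, then $\mu_t(\omega)\to0$ almost surely.

Choose $\omega'$ with $k_\mu(\omega',\omega)>0$ on the compact set $\Delta(\Omega')$. For some $c>0$, the open set $G:=\{\mu:k_\mu(\omega',\omega)>c\}$ contains $\Delta(\Omega')$. Hence, almost surely, $\mu_t\in G$ for all large $t$.

We have $e^x\le1+x+x^2$ for $|x|\le1$. Apply this to $x=p\log\big(\hat P_\mu(z|\omega)/\hat P_\mu(z|\omega')\big)$, for which $|x|\le p\log M$. For a sufficiently small $p>0$, we obtain

$$d^p_\mu(\omega',\omega)\ \ge\ pc-p^2(\log M)^2=:\eta>0\qquad\text{for all }\mu\in G.$$

Let $V(\mu):=(\mu(\omega)/\mu(\omega'))^p$. By (1), $DV(\mu)\ge\eta V(\mu)\ge\eta\,\mu(\omega)^p$ on $G\cap\Delta^\circ$. Part 2 of Lemma 1 now gives $\mu_t(\omega)\to0$ almost surely. □

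### C.2 Proof of Proposition 1

We apply Lemma 1 to two families of test functions.

*Indicators.* For each $n$ and each rational $r$, let $G_{n,r}:=\{\mu:\mu(\omega_n)<r\}$, and let $V$ be the indicator of this set. For $\mu\in G_{n,r}$, the number $DV(\mu)\geq 0$ is the probability of leaving $G_{n,r}$ in one step.

*Truncated odds.* For each $n<N$, take $p$ and $B$ from (i). For $\varepsilon\in(0,1)$, define

$$W_n(\mu):=\sum_{j>n}\left(\frac{\mu(\omega_j)}{\mu(\omega_n)}\right)^p\ \text{ for }\mu(\omega_n)>0,\qquad V_n:=\min\{W_n,\varepsilon\},$$

$$G_n:=\Big\{\mu:\sum_{j<n}\mu(\omega_j)\le\varepsilon\Big\},\qquad C_n:=\Big\{\mu\in G_n:\sum_{j>n}\mu(\omega_j)^p\le\varepsilon\,\mu(\omega_n)^p\Big\}.$$

The set $C_n$ is compact and contains a neighborhood of $\delta_{\omega_n}$. Its elements satisfy $\mu(\omega_n)>0$ and $\mu(\omega_j)\le\max\{\varepsilon,\varepsilon^{1/p}\}$ for $j\ne n$. Fix $\varepsilon$ small enough that $C_n\subseteq B$. By (1) and (i), on $C_n$ the function $DW_n$ is continuous, nonnegative, and zero only where $W_n=0$.

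Since $V_n\le W_n$ with equality on $C_n$,

$$DV_n\ge DW_n\ge0\qquad\text{on }C_n\cap\Delta^\circ.\tag{2}$$

On the rest of $G_n\cap\Delta^\circ$, the function $V_n$ takes its maximum value $\varepsilon$, so $DV_n\ge0$ there as well. Thus Lemma 1 applies to $(V_n,G_n)$.

These families are countable, so almost every path satisfies part 2 of Lemma 1 for all of their members. Fix such a path. The rest of the proof is deterministic.

Let $n$ be the smallest index with $\limsup_t\mu_t(\omega_n)>0$, so that $\mu_t(\omega_j)\to0$ for all $j<n$. If $n=N$, then $\mu_t\to\delta_{\omega_N}$ and we are done. Suppose $n<N$.

**Claim 1:** $\delta_{\omega_n}$ is a limit point of $(\mu_t)$.

*Proof.* Take a subsequence converging to a belief $\nu$ with $\nu(\omega_n)=\limsup_t\mu_t(\omega_n)$. The lowest-indexed state in the support of $\nu$ is $\omega_n$. If $\nu$ is mixed, then (iii′) gives $z\in\operatorname{supp}P_\nu$ and a rational $r$ such that

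$$\nu(\omega_n)<r<\nu^z(\omega_n).$$

By the first inequality, $\mu_t\in G_{n,r}$ for all large $t$. Hence the probability of leaving $G_{n,r}$ in one step from $\mu_t$ tends to zero. By the second inequality and continuity, $\mu_t^z\notin G_{n,r}$ far enough along the subsequence. There, the exit probability is at least $P_{\mu_t}(z)$, which tends to $P_\nu(z)>0$. This is a contradiction, so $\nu=\delta_{\omega_n}$. □

**Claim 2:** $\mu_t\to\delta_{\omega_n}$.

*Proof.* By Claim 1, the set $T:=\{t:\mu_t\in C_n\}$ is infinite. Since $\mu_t\in G_n$ for all large $t$, we have $DV_n(\mu_t)\to0$. By (2), $DW_n(\mu_t)\to0$ along $T$.

Every limit point along $T$ is therefore a zero of $DW_n$ in $C_n$, so it gives no weight to states $\omega_j$ with $j>n$. By the choice of $n$, it gives none to those with $j<n$. Hence $\mu_t\to\delta_{\omega_n}$ along $T$.

For all large $t\in T$, it follows that

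$$W_n(\mu_{t+1})\le M^pW_n(\mu_t)\le\varepsilon.$$

As $\mu_{t+1}\in G_n$ for large $t$, this gives $t+1\in T$. So $T$ contains all large $t$, which proves the claim and the proposition. □

### C.3 Proof of Theorem 4

Let $\mu$ be mixed, and let $\omega_n$ be the lowest-indexed state in its support. The signal $z$ given by (iii) satisfies $\hat P_\mu(z|\omega_n)>\sum_j\mu(\omega_j)\hat P_\mu(z|\omega_j)$, so $\mu^z(\omega_n)>\mu(\omega_n)$. Thus (iii′) holds, and by Proposition 1, $\mu_t$ converges almost surely to a point-mass.

For $n\ge2$, condition (ii) gives a neighborhood of $\delta_{\omega_n}$ such that the set of paths lying entirely within it is null from every initial belief. A path converging to $\delta_{\omega_n}$ has a tail in this set. By the restart property, such convergence has probability zero. Hence $\mu_t\to\delta_{\omega_1}$ almost surely. □
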